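# Error exponents of monitoring procedures for strict stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the probability of missing a change can be when false alarms must be controlled under every strictly stationary time series. We determine the optimal error exponent as the value of a deterministic packing problem, and give a stopping rule that attains it. As the monitoring horizon shrinks, the exponent climbs a staircase whose first step is the Chernoff information and whose limit is the Kullback–Leibler divergence. A version of the rule based on the empirical characteristic function needs only a lower bound on the size of the change, and such a bound is shown to be indispensable.

## 1. Introduction

Strict stationarity is a hypothesis of invariance in time, and it places no limit on serial dependence. Monitoring procedures in the tradition of Chu et al. (1996) nevertheless control false alarms only under further assumptions. Lee, Meintanis and Pretorius (2019), henceforth LMP, use $T$ training observations to monitor the empirical characteristic function (ECF) of blocks of $m$ observations over a horizon $LT$. Their criteria are intended for arbitrary time series, but their critical values rest on a strong mixing condition. The recent procedures of Boniece et al. (2026) and Zhang et al. (2026) also assume weak dependence. The distribution-free procedures of Bhattacharyya and Ramdas (2026) rely on exchangeability.

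Inference under stationarity alone has its own literature, and Ryabko (2019) surveys what can be estimated or tested consistently. Closest to our setting are Shen and Wirjanto (2015), who define the size of a test over all stationary laws and relate it to the frequency of rejections along a path. Samorodnitsky and Shen (2013) describe the possible laws of random locations in a stationary process. We borrow two devices from these works: counting rejections along a path, and shifting a periodic pattern at random. To our knowledge, optimal error exponents under this null hypothesis have not been obtained.

In this paper we ask the following question. *If the level $\alpha$ must hold for all strictly stationary series, how small can the probability be that a change from a law $P$ to a law $Q$ is still undetected $d$ observations later?*

Suppose that $\log T\ll d\ll T$. If the null hypothesis contains only the i.i.d. law $P$, the miss probability can decay like $\exp\{-dD(P\|Q)\}$, as in Stein's lemma, whatever $\alpha$ and $L$ may be. Under strict stationarity the answer is different. Put

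$$r_0=0,\qquad r_n=\max_{0\le u\le1}\Big\{u\,r_{n-1}-\log\int (dP)^u(dQ)^{1-u}\Big\}.$$

Then $r_1$ is the Chernoff information and $r_n\uparrow D(P\|Q)$. We prove that the optimal exponent equals $r_n$ whenever

$$\frac{\alpha}{(n+1)(1-\alpha)}<L\le\frac{\alpha}{n-\alpha},$$

and we characterize it for all other $\alpha$ and $L$. The reason for the staircase is that a stationary series can produce a run of increasingly convincing imitations of the change. A very reliable monitor cannot let the early, weak imitations silence it, and so it must react to all of them.

Sections 2 and 3 introduce the statistics and the stopping rule. Section 4 contains the results, Section 5 a numerical illustration, and Section 6 concluding comments. All proofs are collected in the Appendix.

## 2. Likelihood and ECF statistics

Let $X_1,X_2,\dots$ be real observations and put $N=T+\lfloor LT\rfloor$, where $L>0$ need not be an integer. A *monitor* is a possibly randomized stopping time $\tau$ with values in $\{T+1,\dots,N\}\cup\{\infty\}$. Its size is

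$$\operatorname{size}(\tau)=\sup \mathbb P(\tau<\infty),$$

with the supremum taken over all strictly stationary series.

Under $\mathbb P_k$ the observations are independent, with law $P$ up to time $k$ and law $Q$ afterwards. For a sequence of monitors indexed by $T$, define

$$\beta(\tau)=\max_{T\le k\le N-d}\mathbb P_k(\tau>k+d),\qquad E(\tau)=E(\tau;P,Q)=\liminf_{T\to\infty}\Big\{-\frac1d\log\beta(\tau)\Big\}.$$

For $0<\alpha<1$, the quantity we wish to find is

$$E^*(\alpha,L)=\sup\Big\{E(\tau):\ \limsup_{T\to\infty}\operatorname{size}(\tau)\le\alpha\Big\}.$$

We use two conditions.

**(C1)** The delay satisfies $d=o(T)$ and $(\log T)/d\to R\in[0,\infty)$.

**(C2)** The divergences $D(P\|Q)$ and $D(Q\|P)$ are finite, and $D(Q\|P)>R$.

Thus delays of logarithmic order, which are the shortest possible (cf. Lai, 1998), are included. The constant $R$ plays the role of the asynchronism exponent of Tchamkerten et al. (2009).

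Fix a finite version of $\ell=\log(dQ/dP)$. For $0\le u\le1$ put

$$\kappa(u)=-\log\int e^{-u\ell}\,dQ,\qquad d\mu_u=e^{\kappa(u)-u\ell}\,dQ,\qquad F(x)=\max_{0\le u\le1}\{\kappa(u)-ux\}.$$

The following facts are classical (Chernoff, 1952; Hoeffding, 1965; Blahut, 1974). The function $\kappa$ is strictly concave, and

$$D(\mu_u\|Q)=\kappa(u)-u\kappa'(u)=F(\kappa'(u)),\qquad D(\mu_u\|P)=\kappa(u)+(1-u)\kappa'(u).\tag{1}$$

The first quantity increases continuously from $0$ to $D(P\|Q)$, while the second decreases continuously from $D(Q\|P)$ to $0$. Hence

$$g\big(D(\mu_u\|Q)\big)=D(\mu_u\|P)-R$$

defines a continuous, strictly decreasing function $g$. It has $g(0)>0$ and a unique zero $r_\infty$. Define $r_0=0$ and

$$r_n-g(r_n)=r_{n-1}.\tag{2}$$

The map $y\mapsto y-g(y)$ is continuous and strictly increasing, is negative at $0$, and fixes only $r_\infty$. Therefore $r_n$ increases strictly to $r_\infty$. By (1), $r_n=F(R-r_{n-1})$. For $R=0$ this is the recursion of Section 1, and $r_\infty=D(P\|Q)$.

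For two normal laws with a common variance and divergence $D$,

$$g(y)=(\sqrt D-\sqrt y)^2-R.\tag{3}$$

If moreover $R=0$, then $r_n=Du_n^2$, where $u_0=0$ and $u_n=(1+u_{n-1}^2)/2$. This is the sequence that Moser (1956) found in Cayley's stopping problem.

A *score of span $s$* is a sequence $Y_t\ge0$, $t\ge s$, obtained by applying one measurable function to $(X_{t-s+1},\dots,X_t)$. Small scores will indicate a change. The *likelihood score* has span $d$ and is

$$Y_t=F\Big(\frac1d\sum_{j=t-d+1}^t\ell(X_j)\Big).\tag{4}$$

For a model-free score, let $w$ be a nondegenerate centred normal density on $\mathbb R^m$, and write $\|\cdot\|_w$ for the norm of $L^2(w)$. Choose $d'$ with $d=o(d')$ and $d'=o(T)$. Let $\hat\psi_t$ be the ECF of the blocks $(X_{j-m+1},\dots,X_j)$ contained in the last $d$ observations. Let $\tilde\psi_t$ be the ECF of the blocks contained in the preceding $d'$ observations. Given $\Delta>0$ and an integer $q\ge0$, the *ECF score* is

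$$Y_t=\frac{(\Delta-Z_t)_+^2}{(q+m)^2},\qquad Z_t=\|\hat\psi_t-\tilde\psi_t\|_w,\tag{5}$$

and we assign it the span $s=d+d'+q$. Here $Z_t^2$ is a moving-window form of the statistic $D^*_{T,t}$ of LMP.

## 3. Detector statistics and stopping rule

Fix a target exponent $0<r<r_\infty$ and a score of span $s$. Put $V_t=0$ for $t<s$, and otherwise

$$V_t=\begin{cases}\max\{V_{t-1},\,V_{t-s}+g(Y_t)\},&Y_t<r,\\ V_{t-1},&Y_t\ge r.\end{cases}$$

Thus $V_t$ is the largest value of $\sum_i g(Y_{t_i})$ over sets of times in $[s,t]$ that are at least $s$ apart and have scores below $r$. The stopping rule is

$$\tau_r=\inf\{T<t\le N:\ Y_t+V_{t-s}<r\}.\tag{6}$$

Every earlier episode that resembled a change, including those in the training sample, makes the current threshold more demanding. No resampling or variance estimation is involved.

The size of (6) is governed by a packing problem. A *layout* is a finite sequence of intervals $I_i=[a_i,b_i)$, $1\le i\le M$, with $0<b_i-a_i\le L$ and $b_i\le a_{i+1}$. Its *density* is

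$$\frac{\sum_i(b_i-a_i)}{b_M-a_1+1}.$$

We say that $j$ *sees* $i$ if $i<j$ and $a_j-b_i<1$. The layout is *$r$-admissible* if there are marks $y_i\in[0,r)$ such that

$$y_j+\sum_{i:\ j\text{ sees }i}g(y_i)<r\qquad\text{for every }j.\tag{7}$$

Let $A(r,L)$ be the supremum of the densities of $r$-admissible layouts.

To interpret this, measure time in units of $T$. Then $I_i$ is a set of starting times from which an imitation of the change, placed at $b_i+1$, triggers an alarm.

## 4. Asymptotics

Condition (C1) is assumed throughout, and (C2) wherever $g$ is derived from the pair $(P,Q)$. The first lemma is a finite-sample bound, valid for any score.

**Lemma 1.** *If $T>2s$ and $L_T=(N-T+s)/(T-2s)$, then*

$$\operatorname{size}(\tau_r)\le A(r,L_T)\le (L_T/L)\,A(r,L).$$

**Lemma 2.** *Let $d\le s=o(T)$. Suppose that, under each $\mathbb P_k$, the score $Y_t$ is independent of $\{Y_{t'}:t'\le t-s\}$. Suppose also that for each $y\in(0,r]$, uniformly in $k$ and in $s\le t\le k$,*

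$$\mathbb P_k(Y_t<y)\le e^{-d(R+g(y))+o(d)},\qquad \mathbb P_k(Y_{k+d}\ge y)\le e^{-dy+o(d)}.\tag{8}$$

*Then $E(\tau_r)\ge r$ and $\max_k\mathbb P_k(\tau_r\le k)\to0$.*

The third lemma applies to all monitors.

**Lemma 3.** *Fix $P$, a sequence of monitors $\tau$, and a layout. Let $\mu^{(i)}$ and $Q_i$ be laws with $D(\mu^{(i)}\|P)<\infty$ such that, for every $j$,*

$$c_j:=D(\mu^{(j)}\|Q_j)+\sum_{i:\ j\text{ sees }i}\big(D(\mu^{(i)}\|P)-R\big)_+<E(\tau;P,Q_j).$$

*Then $\liminf\operatorname{size}(\tau)$ is at least the density of the layout.*

Together these lemmas give the exact trade-off between size and exponent.

**Theorem 1.** *Let $0<r<r_\infty$. Every sequence of monitors with $E(\tau)\ge r$ satisfies $\liminf\operatorname{size}(\tau)\ge A(r,L)$. The rule (6) with the likelihood score has $E(\tau_r)\ge r$ and $\operatorname{size}(\tau_r)\to A(r,L)$. Consequently, for all $\alpha$ and $L$,*

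$$E^*(\alpha,L)=\sup\{r\in(0,r_\infty):A(r,L)\le\alpha\},\qquad \sup\emptyset=0.$$

*If $E^*>0$, it is attained by $\tau_{E^*}$.*

We next evaluate $A$.

**Theorem 2.** *Let $r_{n-1}<r\le r_n$.*

*(a) For every pair $(P,Q)$,*

$$\frac{nL}{1+nL}\le A(r,L)\le\frac{nL}{1+L}.\tag{9}$$

*Hence*

$$r_{\lfloor\alpha(1+L)/L\rfloor}\le E^*(\alpha,L)\le r_{\lfloor\alpha/((1-\alpha)L)\rfloor}.\tag{10}$$

*In particular, $E^*(\alpha,L)=r_n$ when $\alpha/\{(n+1)(1-\alpha)\}<L\le\alpha/(n-\alpha)$.*

*(b) For a normal shift with $R=0$, the left side of (9) is the exact value if $2n(n-1)L\le1$. Hence*

$$E^*(\alpha,L)=Du_\nu^2,\qquad \nu=\Big\lfloor\frac{\alpha}{(1-\alpha)L}\Big\rfloor,$$

*whenever $\nu\le(1+\alpha)/(2\alpha)$.*

*(c) For $R=0$ and each $n\ge2$, there is a pair $(P,Q)$ with $A(r_n,L)=nL/(1+L)$ whenever $(n-1)L\le1$.*

**Remark 1.** (a) By parts (b) and (c), neither bound in (9) can be improved for general $(P,Q)$. If $L=\alpha/c$ with $c$ fixed and not an integer, (10) gives $E^*=r_{\lfloor c\rfloor}$ for all small $\alpha$.

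(b) Suppose that false alarms matter only under the i.i.d. law $P$. By (8), the rule that stops when $Y_t<r$ then has vanishing false alarm probability and exponent at least $r$, for any $r<r_\infty$ and any $L$. So $r_\infty-E^*$ measures the price of the larger null hypothesis.

(c) This price is not caused by non-ergodic series. Restart a stationary series from an independent copy at the points of a Bernoulli process of rate $\eta$. The result is stationary, with strong mixing coefficients at most $(1-\eta)^j$. The law of its first $N$ terms differs from the original by at most $N\eta$ in total variation. Hence the size of every monitor is unchanged if the supremum is restricted to geometrically mixing series.

We now drop the knowledge of $P$ and $Q$, and allow serial dependence under the alternative. Let $\varepsilon_t$ be i.i.d., and under $\mathbb P_k$ let

$$X_t=f_1(\varepsilon_{t-q},\dots,\varepsilon_t)\quad(t\le k),\qquad X_t=f_2(\varepsilon_{t-q},\dots,\varepsilon_t)\quad(t>k).\tag{11}$$

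Write $\psi_1$ and $\psi_2$ for the characteristic functions of an $m$-block before and after the change.

**Theorem 3.** *Put $D=\Delta^2/(q+m)^2$ and assume $D>R$. Let $g$, $r_\infty$ and $A$ be those of the normal shift (3), and let $0<r<r_\infty$. Then the rule (6) with the ECF score satisfies $\limsup\operatorname{size}(\tau_r)\le A(r,L)$. It has exponent at least $r$ against every change (11) with $\|\psi_1-\psi_2\|_w\ge\Delta$.*

**Remark 2.** Take $m=1$, $q=0$, $R=0$, and $1\le\nu\le(1+\alpha)/(2\alpha)$ as in Theorem 2(b). The ECF rule then attains the exponent $\Delta^2u_\nu^2$ at level $\alpha$. This is minimax to first order as $\Delta\to0$.

Indeed, let $P$ put masses $\frac12\pm\theta$ on $\{0,x\}$, and let $Q$ interchange them. As $\theta\to0$ and $x\to\infty$,

$$\|\psi_1-\psi_2\|_w^2\sim8\theta^2,\qquad \kappa(u)=8\theta^2u(1-u)+o(\theta^2)\quad\text{uniformly in }u.$$

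Choose $\theta$ so that the distance equals $\Delta$. By (10), even a monitor that knows this pair has exponent at most $r_\nu\sim\Delta^2u_\nu^2$.

The last result shows that the input $\Delta$ cannot be removed.

**Theorem 4.** *Let $R=0$ and suppose that $\liminf\operatorname{size}(\tau)<1$. Then for every $P$ there is an $\eta>0$ such that $E(\tau;P,Q)=0$ whenever $D(Q\|P)<\eta$.*

So no monitor that is valid under strict stationarity is exponentially consistent against all changes, however short its horizon.

## 5. Numerical illustration

The table gives the values from Theorem 2(b) at level $\alpha=0.05$. It applies to a normal shift, such as design P1 of LMP. With $D=\Delta^2/(q+m)^2$, it also gives the exponents guaranteed by the ECF rule.

| Horizon $L$ | $E^*/D$ |
|---|---|
| $L>1/19$ | $0$ |
| $1/38<L\le1/19$ | $1/4$ |
| $1/57<L\le1/38$ | $25/64$ |
| $1/76<L\le1/57$ | $0.483$ |
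| $1/95<L\le1/76$ | $0.550$ |
| $1/209<L\le1/190$ | $0.741$ |

With $T=10{,}000$ and a horizon of 400 observations, for instance, the asymptotic formula gives one quarter of the Stein exponent. It gives the same value for horizons of 300 and 500.

## 6. Conclusion

We have found the best exponential rate at which the miss probability can decay when the null hypothesis contains all strictly stationary series. The rate depends on the level and on the horizon, and a one-line recursion attains it. Theorem 1 covers every level and horizon. We have not obtained $A(r,L)$ in closed form in general: outside the plateaus and the range of Theorem 2(b), our explicit information is (10). We also leave open the optimal exponents for serially dependent alternatives, for which Theorem 3 gives only a lower bound.

## 7. Appendix

**Proof of Lemma 1.** Let $(X_t)$ be strictly stationary. For an integer $x\ge0$, run the rule on $X_{x+1},\dots,X_{x+N}$. Let $G$ be the set of $x$ for which it stops. For $x\in G$, let $t(x)\in(x+T,x+N]$ be the alarm time on the original clock. The scores available to this run are the $Y_t$ with $t\ge x+s$.

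Fix an integer $K$ and put $b_0=0$. As long as $G\cap[b_{i-1},K)$ is nonempty, define

$$a_i=\min\big(G\cap[b_{i-1},K)\big),\qquad t_i=t(a_i),\qquad b_i=t_i-T+s.$$

The intervals $[a_i,b_i)$, $i\le M$, are disjoint and cover $G\cap[0,K)$. Their lengths are at most $N-T+s$. Moreover $Y_{t_i}<r$ and

$$t_{i+1}>a_{i+1}+T\ge b_i+T=t_i+s.$$

If $i<j$ and $a_j-b_i<T-2s$, then $t_i>a_j+s$. All such $t_i$ therefore form one of the sets over which $V_{t_j-s}$ is maximized in the run started at $a_j$. That run stops at $t_j$, so

$$Y_{t_j}+\sum_{i<j:\ a_j-b_i<T-2s}g(Y_{t_i})<r.$$

After division by $T-2s$, the intervals thus form an $r$-admissible layout with length bound $L_T$. Consequently

$$|G\cap[0,K)|\le A(r,L_T)\,(b_M-a_1+T-2s)\le A(r,L_T)\,(K+N).$$

By stationarity, the expectation of the left side is $K\,\mathbb P(\tau_r<\infty)$. Letting $K\to\infty$ proves the first inequality.

For the second, note that $L_T\ge L$. Shrink each interval of a layout by the factor $L/L_T$, keeping its left endpoint. No new pair sees each other, and the denominator of the density does not increase. As $g>0$ on $[0,r]$, admissibility is preserved. ∎

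**Proof of Lemma 2.** Put $K=\lceil r/g(r)\rceil$ and fix $\eta>0$. Choose $0=\rho_0<\dots<\rho_J=r$ so that $y$ and $g(y)$ both vary by at most $\eta$ on each cell $[\rho_{j-1},\rho_j]$.

Let $t=k+d$. On the event $\{\tau_r>t\}$ we have $Y_t+V_{t-s}\ge r$. The case $Y_t\ge r$ has probability at most $e^{-dr+o(d)}$. Otherwise there are times $t_1,\dots,t_l\le t-s\le k$, at least $s$ apart, with

$$Y_{t_i}<r,\qquad Y_t+\sum_{i=1}^l g(Y_{t_i})\ge r.$$

We may take $l\le K$, because each summand is at least $g(r)$.

Choose $j$ and $j_i$ with $Y_t\in[\rho_{j-1},\rho_j)$ and $Y_{t_i}\in[\rho_{j_i-1},\rho_{j_i})$. Then

$$\rho_{j-1}+\sum_i g(\rho_{j_i})\ge r-(K+1)\eta.$$

By independence and (8), each fixed choice of times and cells has probability at most

$$\exp\{-d[\,lR+r-(K+1)\eta\,]+o(d)\}.$$

There are at most $N^l=e^{dlR+o(d)}$ choices of times, and boundedly many choices of $l$ and of the cells. Hence $E(\tau_r)\ge r-(K+1)\eta$, and we let $\eta\to0$.

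Finally, $\tau_r\le k$ requires $Y_t<r$ for some $t\le k$. This has probability at most $Ne^{-d(R+g(r))+o(d)}=e^{-dg(r)+o(d)}$, which tends to $0$. ∎

**Proof of Lemma 3.** Translate the layout so that $a_1=0$. Put $\rho=b_M+1$ and fix $0<\epsilon<\min_i(b_i-a_i)$.

We first construct a stationary series. Let *zone $i$* be the set of integers in

$$\big((b_i+1-\epsilon)T,\ (b_i+1)T\big].$$

The zones are disjoint subsets of $\{1,\dots,\lfloor\rho T\rfloor\}$. For large $T$, fix in each zone $J=\lfloor\epsilon T/(2d)\rfloor$ disjoint *slots* of $d$ consecutive integers. By (C1), $J\to\infty$ and $(\log J)/d\to R$.

A *cycle* of length $\lfloor\rho T\rfloor$ is generated as follows. In each zone, one slot is selected uniformly and independently. Given the selections, the observations are independent, with law $\mu^{(i)}$ in the selected slot of zone $i$ and law $P$ elsewhere. Concatenate independent cycles and delete the first $x$ observations, where $x$ is independent of the cycles and uniform on $\{0,\dots,\lfloor\rho T\rfloor-1\}$. The resulting series is strictly stationary.

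Condition on a value $x\in[a_jT,(b_j-\epsilon)T]$ and on the selected slot of zone $j$ in the first cycle. Write this slot as $\{x+k+1,\dots,x+k+d\}$. Then $T\le k\le N-d$. If $i<j$ and $j$ does not see $i$, zone $i$ ends no later than $(b_i+1)T\le a_jT\le x$. It has therefore been deleted.

Consider the observations at positions $x+1,\dots,x+k+d$, together with all observations in the zones seen by $j$. Let $\pi$ be their conditional law. Let $\pi'$ be the product law with factor $Q_j$ in the selected slot of zone $j$ and factor $P$ elsewhere. Then

$$\frac{d\pi}{d\pi'}=\Lambda\prod_{i:\ j\text{ sees }i}\Big(\frac1J\sum_{h=1}^J\Lambda_{i,h}\Big).$$

Here $\Lambda$ is the likelihood ratio of $\mu^{(j)}$ to $Q_j$ on the selected slot of zone $j$. Likewise $\Lambda_{i,h}$ is that of $\mu^{(i)}$ to $P$ on slot $h$ of zone $i$.

Under $\pi$, the law of large numbers gives

$$d^{-1}\log\Lambda\to D(\mu^{(j)}\|Q_j),\qquad d^{-1}\log\Lambda_{i,h}\to D(\mu^{(i)}\|P)$$

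in probability, where $h$ is the selected slot of zone $i$. Each unselected $\Lambda_{i,h}$ has mean one, so these terms contribute $O_{\mathbb P}(1)$ to the average over $h$. Hence, for every $\eta>0$,

$$\pi\big(d\pi/d\pi'>e^{d(c_j+\eta)}\big)\to0.$$

This probability does not depend on $x$ or $k$.

Under $\pi'$, the first $k+d$ observations given to the monitor have the law of a change from $P$ to $Q_j$ after time $k$. Taking $\eta<E(\tau;P,Q_j)-c_j$, we obtain

$$\pi(\tau>k+d)\le o(1)+e^{d(c_j+\eta)}\beta(\tau)\to0$$

uniformly, where $\beta$ refers to the pair $(P,Q_j)$. Averaging over $x$ and the slot gives

$$\liminf\operatorname{size}(\tau)\ge\rho^{-1}\sum_j(b_j-a_j-\epsilon).$$

It remains to let $\epsilon\to0$. ∎

**Proof of Theorem 1.** Take an $r$-admissible layout with marks $y_i$. Let $Q_i=Q$, and let $\mu^{(i)}$ be the law $\mu_u$ with $D(\mu_u\|Q)=y_i$. Then $c_j$ is the left side of (7), so $c_j<r\le E(\tau)$. Lemma 3 gives $\liminf\operatorname{size}(\tau)\ge A(r,L)$.

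Now consider the score (4). For $y\in(0,r]$, write $y=F(\kappa'(u))$ with $0<u<1$. The function $F$ is nonincreasing, and strictly decreasing where it is positive. So $Y_t\ge y$ holds exactly when $S:=\sum_{j=t-d+1}^t\ell(X_j)\le d\kappa'(u)$. Markov's inequality and (1) give

$$Q^{\otimes d}\big(S\le d\kappa'(u)\big)\le e^{-d\{\kappa(u)-u\kappa'(u)\}}=e^{-dy},$$

$$P^{\otimes d}\big(S>d\kappa'(u)\big)\le e^{-d\{\kappa(u)+(1-u)\kappa'(u)\}}=e^{-d(R+g(y))}.$$

Lemma 2 yields $E(\tau_r)\ge r$. Since $L_T\to L$, Lemma 1 and the lower bound just proved give $\operatorname{size}(\tau_r)\to A(r,L)$.

For the formula for $E^*$, take $n$ adjacent intervals of length $L$, with marks $r_{n-1},r_{n-2},\dots,r_0$. By (2), the left side of (7) is at most

$$r_{n-j}+\sum_{i<j}(r_{n-i}-r_{n-i-1})=r_{n-1}.$$

Therefore

$$A(r,L)\ge\frac{nL}{1+nL}\qquad\text{for }r>r_{n-1}.\tag{12}$$

Thus $A(r,L)\to1$ as $r\uparrow r_\infty$, which forces $E^*<r_\infty$, and the formula follows. The inequalities in (7) are strict and finite in number. Hence $A$ is left-continuous in $r$, and a positive supremum is attained. ∎

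**Proof of Theorem 2.** (a) The lower bound is (12). For the upper bound, take an $r$-admissible layout with $r\le r_n$.

Suppose that each of $i_1<\dots<i_l$ sees all the preceding ones. We claim that

$$y_{i_j}<r_{n-j+1}.\tag{13}$$

Indeed, if (13) holds for all $h<j$, then $g(y_{i_h})>r_{n-h+1}-r_{n-h}$ by (2). Summing over $h<j$ and applying (7) gives (13) for $j$. Marks are nonnegative and $r_0=0$, so $l\le n$.

Partition the indices into *groups* of consecutive indices, working from the right. Each group consists of the last unassigned index $z$ and all indices seen by $z$. Within a group, every index sees all the preceding ones. So each group has at most $n$ members.

Consider a group other than the leftmost, with last index $z$, and let $z'$ be the index immediately before the group. Since $z$ does not see $z'$, the unit interval $[b_{z'},b_{z'}+1)$ lies in $[b_{z'},a_z)$. It meets only the intervals of those members of the group that see $z'$, and there are at most $n-1$ of these. Call the group *linked* if there is at least one. To the leftmost group we assign the unit interval $[b_M,b_M+1)$, which is entirely uncovered. All these unit intervals are disjoint.

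Let there be $B$ groups, of which $B_1$ are linked. Let $C$ and $U$ be the lengths of the covered and uncovered parts of $[a_1,b_M+1)$. We have shown that

$$C\le nLB,\qquad U\ge B-(n-1)LB_1\ge B\{1-(n-1)L\}.\tag{14}$$

If $(n-1)L<1$, it follows that $C/(C+U)\le nL/(1+L)$. Otherwise this bound is at least $1$ and holds trivially. This proves (9).

By Theorem 1 and (9), $E^*\ge r_n$ if $nL/(1+L)\le\alpha$. Likewise $E^*\le r_n$ if $(n+1)L/\{1+(n+1)L\}>\alpha$. These two statements give (10) and the plateaus.

(b) For $n=1$ the bounds in (9) coincide, so let $n\ge2$. We first verify that

$$g(r_n-r_1)\ge r_n-r_{n-2}.\tag{15}$$

By scaling we may take $D=1$. Put $v_n=1-u_n$, so that $v_n=v_{n-1}-v_{n-1}^2/2$ and $r_n-r_{n-1}=v_n^2$. Then (15) reads

$$\Big(1-\sqrt{u_n^2-\tfrac14}\Big)^2\ge v_n^2+v_{n-1}^2.$$

For $n=2$ both sides equal $25/64$. For $n=3$ they are $0.267\ldots$ and $0.233\ldots$, and for $n=4$ they are $0.204\ldots$ and $0.159\ldots$.

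For $n\ge5$, put $v=v_{n-1}\le v_4<0.26$, so that $v_n\ge0.87v$. Since $\sqrt{u_n^2-1/4}\le u_n-1/8$, the left side is at least $v_n^2+v_n/4+1/64$. Finally, $0.87v/4+1/64\ge v^2$ on $[0,0.26]$. This proves (15).

Next we show that a linked group and its predecessor cannot both have $n$ members. Suppose that they do. By (13), $y_{z'}<r_1$, and so $g(y_{z'})>r_1$. The first member of the linked group sees $z'$, so its mark is below $r_n-r_1$. By (15), its $g$-value exceeds $r_n-r_{n-2}$. The induction used for (13) now shows that the $j$th member has mark below $r_{n-j}$ for $2\le j\le n$. For $j=n$ this is impossible.

Each group belongs to at most two adjacent pairs. Hence at least $B_1/2$ groups have fewer than $n$ members. If $2n(n-1)L\le1$, then (14) gives

$$C\le L(nB-B_1/2)\le nL\{B-(n-1)LB_1\}\le nLU.$$

Thus $A(r,L)\le nL/(1+nL)$.

For $n=\nu\ge1$ we have $nL\le\alpha/(1-\alpha)$. The condition $2n(n-1)L\le1$ then follows from $\nu\le(1+\alpha)/(2\alpha)$. So $A(r_\nu,L)\le\alpha$, and the upper bound in (10) is attained. The case $\nu=0$ is immediate from (10).

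(c) Let $P$ and $Q$ be Bernoulli laws with parameters $1/2$ and $\epsilon$. Then $g(0)=D(Q\|P)\le\log2$. As $\epsilon\to0$, we have $\kappa(u)\to u\log2$ for each $u<1$. Since $r_j\ge\kappa(u)+ur_{j-1}$, it follows that $\liminf_{\epsilon\to0}r_n\ge n\log2$. Fix $\epsilon$ so small that $r_n>(n-1)g(0)$.

Take $M$ intervals of length $L$, with left endpoints spaced by $(1+L)/n\ge L$, and give them all the mark $0$. Each index sees at most $n-1$ others, so the layout is $r_n$-admissible. Its density tends to $nL/(1+L)$ as $M\to\infty$. ∎

**Proof of Theorem 3.** The size bound follows from Lemma 1. Under (11), $Y_t$ depends only on $\varepsilon_{t-s+1},\dots,\varepsilon_t$. This gives the independence required in Lemma 2, and it remains to check (8).

We use the inequality of McDiarmid (1989), as Gretton et al. (2012) do for kernel distances. It concerns a function of independent variables that changes by at most $c_i$ when its $i$th argument changes. Each one-sided deviation of size $x$ from the mean then has probability at most $\exp(-2x^2/\sum c_i^2)$.

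The characteristic function of $w$ is positive. Hence any two of the functions $u\mapsto e^{iu'\xi}$ are at distance at most $\sqrt2$ in $L^2(w)$. Each innovation enters at most $q+m$ blocks. For large $T$, the $d+q$ innovations that enter $\hat\psi_t$ therefore have

$$c_i\le\frac{\sqrt2(q+m)}{d-m+1}.$$

The remaining $d'$ innovations have $c_i\le\sqrt2(q+m)/(d'-m+1)$. Since $d=o(d')$,

$$\mathbb P_k\{\pm(Z_t-\mathbb EZ_t)\ge x\}\le\exp\Big\{-(1+o(1))\frac{dx^2}{(q+m)^2}\Big\}.\tag{16}$$

For $t\le k$, both ECFs are averages of bounded, finitely dependent terms with the same mean. So $\mathbb EZ_t=O(d^{-1/2})$. For $t=k+d$, Jensen's inequality gives $\mathbb EZ_t\ge\|\psi_1-\psi_2\|_w\ge\Delta$.

For $0<y\le r$, the event $\{Y_t<y\}$ equals $\{Z_t>(q+m)(\sqrt D-\sqrt y)\}$. Its complement is $\{Z_t\le\Delta-(q+m)\sqrt y\}$. Thus (16) gives (8), with $g$ as in (3). ∎

**Proof of Theorem 4.** Suppose that there are laws $Q$ with $E(\tau;P,Q)>0$ and arbitrarily small $D(Q\|P)$. Fix $n$. Choose such laws $Q_n,Q_{n-1},\dots,Q_1$, in this order and with finite divergences, so that

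$$D(Q_i\|P)<\frac1n\min_{j>i}E(\tau;P,Q_j)\qquad(i<n).$$

Apply Lemma 3 to $n$ adjacent intervals of length $L$, with $\mu^{(i)}=Q_i$. Its hypothesis holds because

$$c_j\le\sum_{i<j}D(Q_i\|P)<E(\tau;P,Q_j).$$

Hence $\liminf\operatorname{size}(\tau)\ge nL/(1+nL)$ for every $n$. This contradicts $\liminf\operatorname{size}(\tau)<1$. ∎
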